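\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pos}[1]{\left|#1\right|^{+}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Finite Search Theorem\\ for Single-Task Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler can guard against slow machines by starting up to $m$ copies of a task and
keeping the first result. Suppose that the execution time takes finitely many values, and
that the cost is a weighted average of expected completion time and expected machine time.
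A theorem of Wang, Joshi and Wornell reduces the choice of starting times to a finite search:
in some optimal policy, each starting time is a signed sum of at most $m$ possible execution
times. We give a short, self-contained proof. It shifts one group of starting times and
observes that the cost is concave in the shift. No probability is computed, and the space of
policies is not divided into regions. The proof also lowers the number of summands to $m-1$.
When the possible execution times all have positive probability, we further show that, for
all but finitely many weights, every optimal policy has this form, with unused machines
scheduled at the largest execution time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a data center, the same task may finish quickly on one machine and slowly on another.
A common remedy is to run extra copies and cancel them once any copy
finishes~\cite{DG,DB}. Copies that start early shorten the wait but may waste machine time,
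so the scheduler has to decide when each copy should start.

This is a continuous optimization problem whose objective is in general neither convex nor
concave. The main structural result of Wang, Joshi and Wornell~\cite[Theorem~3]{WJW} is
that, for one task with finitely many possible execution times, it suffices to search an
explicit finite set of starting times. In this paper we derive that result from a single
observation about concavity.

\subsection{Related prior work}

The model and the theorem come from~\cite{WJW}, which contains the only earlier proof we
know. That proof sorts all the possible finishing times, splits the sample space according to
which machine finishes first and when, and shows that the probabilities of these events
depend only on the sorted order. It then divides the space of policies twice, to obtain
regions on which the cost is linear, and locates an optimum on their boundaries. The passage
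from the boundary equations to the bound $m$ is left to the reader, and it needs a further
idea (see Remark~\ref{rem:compare}). Later analyses of replication address other questions,
such as jobs with many tasks~\cite{WJW2,AS} and the effect of queueing~\cite{JSW}.

Moving a group of starting times together is a standard device in scheduling. Garey, Tarjan
and Wilfong~\cite{GTW} shift blocks of tasks to minimize earliness and tardiness. Closer to
our setting, Begen and Queyranne~\cite{BQ} use such a perturbation to obtain an optimal
integer appointment schedule when the random durations are integers. We borrow this device,
but need none of the results of those papers.

\subsection{Our contribution}

All our results concern one task, $m$ machines, and an execution time with finitely many
values.
\begin{enumerate}
\item We prove \cite[Theorem~3]{WJW} directly from the definition of the cost, with $m-1$
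in place of $m$. The point is to write the cost of each outcome as a minimum over the
machines. A change in the machine that finishes first then preserves concavity, so the order
of the finishing times never has to be tracked.
\item The statement in~\cite{WJW} speaks of ``the'' minimizer, and we clarify what holds when
there are several. An example shows that some minimizers can lie outside the finite set.
If the smallest and largest execution times have positive probability, this happens for only
finitely many weights in the cost.
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:example} illustrates the
idea with two machines. The results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}, where the main proof occupies Section~\ref{sec:mainproof}.
Section~\ref{sec:conclusion} comments on the scope of the argument.

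\section{Model and notation}
\label{sec:model}

\subsection{Notation}

As in~\cite{WJW}, vectors are set in bold and $\pos{x}=\max\{0,x\}$. Fix real numbers
$0\le\alpha_1<\dots<\alpha_l$. For each integer $r\ge0$, define the finite set
\[
\cV_r=\Big\{\sum_{i=1}^{l}w_i\alpha_i \;:\; w_i\in\mathbb{Z},\
\sum_{i=1}^{l}|w_i|\le r\Big\}\cap[0,\alpha_l].
\]
Its elements are the points of $[0,\alpha_l]$ that are sums of at most $r$ terms
$\pm\alpha_i$.

\subsection{System model}

There are $m\ge1$ machines and one task. Machine $j$ needs time $X_j$ to execute the task,
where $X_1,\dots,X_m$ are independent and each equals $\alpha_i$ with probability
$p_i\ge0$, $\sum_i p_i=1$. A policy is a starting time vector $\bt=[t_1,\dots,t_m]$ with
nonnegative entries. Machine $j$ starts at time $t_j$ unless the task is done by then, and
all machines stop as soon as one finishes.

\subsection{Performance metrics}

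The completion time and the machine time are
\[
T(\bt)=\min_{1\le k\le m}(t_k+X_k),
\qquad
C(\bt)=\sum_{j=1}^{m}\pos{T(\bt)-t_j}.
\]
For a weight $\lambda\in[0,1]$, the cost is
\[
J_\lambda(\bt)=\lambda\,\E{T(\bt)}+(1-\lambda)\,\E{C(\bt)}.
\]

\subsection{Optimal policies}
\label{sec:optimal}

Subtracting $\min_j t_j$ from all entries lowers $T$ by that amount and leaves $C$
unchanged. Once some entry is $0$ we have $T\le\alpha_l$, so replacing the entries above
$\alpha_l$ by $\alpha_l$ changes neither $T$ nor $C$. Nothing is lost, therefore, by
restricting $\bt$ to the cube $[0,\alpha_l]^m$, as is done in~\cite{WJW}; an unused machine
is given the starting time $\alpha_l$. We call $\bt$ \emph{optimal} if it minimizes
$J_\lambda$ on this cube. Since $J_\lambda$ is continuous, the optimal vectors form a
nonempty compact set.

\section{Motivating example}
\label{sec:example}

Take the distribution used in~\cite[Section~3]{WJW}, in which the execution time is $2$ with
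probability $0.9$ and $7$ with probability $0.1$. For two machines and $\bt=[0,s]$,
averaging over the four outcomes gives
\[
\E{T}=2.05+0.09\min\{s,5\},
\qquad
\E{C}=
\begin{cases}
4.10-0.82s, & 0\le s\le2,\\
2.30+0.08s, & 2\le s\le5,\\
3.20-0.10s, & 5\le s\le7.
\end{cases}
\]
The two corners have different causes. At $s=5$, two possible \emph{finishing} times
coincide. Both slopes drop there, so this corner is concave and can be ignored in the search
for a minimum. At $s=2$, a \emph{starting} time coincides with a possible finishing time,
and the slope of $\E{C}$ rises. Our proof shows that in general only coincidences of this
second kind matter.

The example also has ties. At $\lambda=82/91$ the cost is constant for $0\le s\le2$ and
larger for $2<s\le7$. By Section~\ref{sec:optimal} and symmetry, $[0,1]$ is then optimal,
although $1\notin\cV_2=\{0,2,4,5,7\}$. Hence, when the minimizer is not unique,
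\cite[Theorem~3]{WJW} has to be read as a statement about some minimizer.

\section{Single-task scheduling}
\label{sec:results}

We state the results here and prove the two theorems in Section~\ref{sec:proofs}.

\subsection{The finite search theorem}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, for every $\lambda\in[0,1]$ there is an optimal
vector $\bt^*$, with some entry equal to $0$, such that
\[
t_j^*\in\cV_{m-1}\subseteq\cV_m,\qquad 1\le j\le m.
\]
In particular, if the optimal vector is unique, it has this property.
\end{theorem}

The elements of $\cV_{m-1}$ are integer combinations of the $\alpha_i$, and
$\cV_1=\{0,\alpha_1,\dots,\alpha_l\}$. This gives at once the following corollary.
Part~(a) is \cite[Corollary~4]{WJW}, and the bimodal case $l=2$ of part~(b) is
\cite[Theorem~7]{WJW}.

\begin{corollary}
Let $\lambda\in[0,1]$.
\begin{enumerate}[(a)]
\item If every $\alpha_i$ is an integer multiple of $\alpha>0$, then some optimal vector has
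all its entries in $\{0,\alpha,2\alpha,\dots,\alpha_l\}$.
\item If $m=2$, then $[0,t_2]$ is optimal for some $t_2\in\{0,\alpha_1,\dots,\alpha_l\}$.
\end{enumerate}
\end{corollary}

\subsection{Ties between policies}

The next theorem describes the remaining optimal vectors. It is not used in the proof of
Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:ties}
In the model of Section~\ref{sec:model}, the following hold.
\begin{enumerate}[(a)]
\item For every $\lambda\in[0,1]$, each optimal vector with a zero entry is a convex
combination of optimal vectors in $(\cV_{m-1})^m$. If $\lambda>0$, every optimal vector has
a zero entry.
\item If $p_1>0$ and $p_l>0$, then for all but finitely many $\lambda\in[0,1]$, every
optimal vector lies in $(\cV_{m-1})^m$.
\end{enumerate}
\end{theorem}

By Section~\ref{sec:example}, exceptional weights in (b) do occur, even strictly between
$0$ and $1$.

\section{Proofs for single-task scheduling}
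\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

\begin{proof}
Among the optimal vectors, choose $\bt$ with the least sum of entries. Some entry is $0$,
since otherwise we could subtract $\min_j t_j$ from all of them.

Call machines $j$ and $k$ \emph{linked} if $|t_j-t_k|\in\{\alpha_1,\dots,\alpha_l\}$. Call
a machine \emph{anchored} if it starts at $0$ or is joined by a chain of links to a machine
that does. A shortest such chain has at most $m-1$ links, so the starting time of an
anchored machine lies in $\cV_{m-1}$. It remains to show that the set $U$ of unanchored
machines is empty.

Let $\bt^\eps$ be obtained from $\bt$ by adding $\eps$ to the entries indexed by $U$.
Machines that start at $0$ or $\alpha_l$ are anchored, so $\bt^\eps$ stays in the cube for
small $|\eps|$. For fixed starting times, $\lambda T+(1-\lambda)C$ is a nondecreasing
function of $T$. The minimum that defines $T$ can therefore be taken outside:
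\begin{equation}
\label{eq:min}
J_\lambda(\bt^\eps)=\E{\min_{1\le k\le m}\Big\{\lambda\,(t_k^\eps+X_k)
+(1-\lambda)\sum_{j=1}^{m}\pos{t_k^\eps+X_k-t_j^\eps}\Big\}}.
\end{equation}
If both or neither of $j,k$ lie in $U$, then $t_k^\eps+X_k-t_j^\eps$ does not depend on
$\eps$. Otherwise $j$ and $k$ are not linked, so this quantity is nonzero at $\eps=0$ and
keeps its sign nearby. There are finitely many outcomes, so for some small $\delta>0$ all
the expressions in braces are affine in $\eps\in[-\delta,\delta]$.

On that interval $J_\lambda(\bt^\eps)$ is thus an average of minima of affine functions, and
hence concave. A concave function that attains its minimum at an interior point is constant,
so
\begin{equation}
\label{eq:slide}
\bt^\eps\text{ is optimal for all }\eps\in[-\delta,\delta].
\end{equation}
If $U$ were nonempty, $\bt^{-\delta}$ would be an optimal vector with a smaller sum
than $\bt$.
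\end{proof}

\begin{remark}
\label{rem:compare}
The regions of linearity in~\cite{WJW} are bounded by equations $t_j-t_k=\alpha_a$ and also
by equations $t_j-t_k=\alpha_a-\alpha_b$. An equation of the second type contributes two
summands, so following a chain of equations gives only $\cV_{2(m-1)}$. Vertices of those
regions can indeed lie outside $(\cV_m)^m$. For execution times $5$ and $7$ and $m=3$, the
equations $t_1=0$, $t_1+7=t_2+5$ and $t_2+7=t_3+5$ determine the vertex $[0,2,4]$, whereas
$\cV_3=\{0,2,3,5,7\}$. In~\eqref{eq:min}, equations of the second type only affect which
index attains the minimum, and so they play no part in our proof.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:ties}}

The derivation of~\eqref{eq:slide} used only that $\bt$ is optimal and has a zero entry. We
apply it to any such $\bt$, with the same notation. Note that $U$ is nonempty whenever
$\bt\notin(\cV_{m-1})^m$.

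\begin{proof}[Proof of (a)]
Let $K$ be the compact set of optimal vectors with a zero entry. If $\lambda>0$, it contains
all optimal vectors, because subtracting a positive $\min_j t_j$ would strictly lower the
cost. The convex hull of a compact set $K\subset\mathbb{R}^m$ is the convex hull of its own
extreme points, and these belong to $K$ (Minkowski's theorem;
see~\cite[Sections~17--18]{R}). By~\eqref{eq:slide}, any
$\bt\in K\setminus(\cV_{m-1})^m$ is the midpoint of the distinct points
$\bt^{-\delta},\bt^{\delta}\in K$. So all the extreme points lie in $(\cV_{m-1})^m$.
\end{proof}

\begin{proof}[Proof of (b)]
By Theorem~\ref{thm:main}, the optimal cost $J^*(\mu)=\min_{\bs}J_\mu(\bs)$ is the minimum
of finitely many affine functions of $\mu\in[0,1]$. After excluding finitely many weights,
we may assume that $0<\lambda<1$ and that $J^*$ is affine near $\lambda$. If $\bs$ is
optimal for $\lambda$, the affine function $\mu\mapsto J_\mu(\bs)$ is at least $J^*$ and
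equals it at $\lambda$, so the two agree near $\lambda$. This affine function is therefore
the same for all optimal $\bs$, and so is its value $\E{T(\bs)}$ at $\mu=1$.

Suppose that $\bt$ is optimal and that $j\in U$, so that $0<t_j<\alpha_l$. By (a), another
machine starts at $0$. There are two cases.

If $t_j+\alpha_1\ge\alpha_l$, raise $t_j$ to $\alpha_l$. This leaves $T$ unchanged and
reduces the running time of machine $j$ to $0$. That running time was positive on the event
that all execution times equal $\alpha_l$, which has probability $p_l^m>0$. As $\lambda<1$,
the cost strictly decreases, a contradiction.

If $t_j+\alpha_1<\alpha_l$, compare $\bt$ with the optimal vector $\bt^\delta$. We always
have $T(\bt^\delta)\ge T(\bt)$. On the event that $X_j=\alpha_1$ and all other execution
times equal $\alpha_l$, which has probability $p_1p_l^{m-1}>0$,
\[
T(\bt^\delta)\ge\min\{t_j+\delta+\alpha_1,\ \alpha_l\}>t_j+\alpha_1=T(\bt).
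\]
So two optimal vectors have different expected completion times, again a contradiction.
Hence $U$ is empty and $\bt\in(\cV_{m-1})^m$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The proof gives the finite set a direct meaning: in some optimal policy, every machine is
connected to time $0$ by a chain in which, at each link, one machine starts exactly when the
other might finish. Theorem~\ref{thm:main} used nothing about the law of $(X_1,\dots,X_m)$
except that each entry lies in $\{\alpha_1,\dots,\alpha_l\}$. It therefore holds, with the
same proof, for machines whose execution times are dependent or differently distributed.

For a job with several tasks, the completion time is a maximum over tasks. A coincidence of
two finishing times can then create a convex corner, and the argument does not apply as it
stands.

\end{document}
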